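# One Round per Parameter: Minimax Bounds on Batched Convex Optimization in Tame Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds of interaction stochastic convex optimization needs when the objective lies in a known family with finitely many parameters. With $n$ noisy queries per round, linear functions need one round to reach the sequential rate, while general convex functions need at least order $\log\log n$. We show that $p+1$ rounds suffice, up to logarithmic factors in the error, for every bounded continuous $p$-parameter family that is semialgebraic or, more generally, definable in an o-minimal structure. This count does not depend on $n$, the dimension, or the complexity of the formula defining the family. It is also exact: for every $p\ge1$, there is such a family on which $p$ rounds lose a power of $n$. Definability cannot be dropped, since a Lipschitz curve of smooth strongly convex functions can require $\Omega(\log\log n)$ rounds.

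**Keywords:** Stochastic convex optimization, batched optimization, round complexity, tame geometry

## 1. Introduction

When an objective is evaluated by experiment or on a cluster, many evaluations can run side by side, and the expensive step is waiting for one batch before designing the next. Duchi, Ruan and Yun (2018) quantify this cost for convex functions on a cube of fixed dimension $d$. An algorithm has $M$ rounds and makes $n$ noisy queries in each. For smooth strongly convex functions, they show that the optimal error is, up to factors $n^{o(1)}$,

$$
n^{-\frac12\left(1-\left(\frac{d}{d+4}\right)^M\right)}\ \text{ from function values},\qquad n^{-\left(1-\left(\frac{d}{d+2}\right)^M\right)}\ \text{ from gradients}. \tag{1}
$$

No fixed $M$ attains the sequential rates $n^{-1/2}$ and $n^{-1}$ (Agarwal et al., 2012; Shamir, 2013), and approaching them takes order $d\log\log n$ rounds. Duchi et al. contrast this with linear functions, for which one round is enough.

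Many objectives lie between these extremes. They are given by a formula with finitely many unknown coefficients, such as a maximum of a few affine functions or a sum of Huber losses. How many rounds does such a family need?

One might expect that it suffices to fit the coefficients and minimize the fitted function. This works for $|x-\theta|$, whose corner can be located from far away. But a second parameter can cut off that corner on a tiny interval, which stays invisible until the first corner has been found. A third parameter can cut off the new corner. It is not evident that the process must stop, since different digits of one parameter could control different scales.

We show that for families given by formulas it does stop, and that the answer is $p+1$. For every *tame* family with $p$ parameters (Definition 1), $p+1$ rounds of function values give error $\tilde O(n^{-1/2})$. If the family is smooth and strongly convex, $p+1$ rounds of gradients give $\tilde O(n^{-1})$. Conversely, already for $d=1$, a $p$-parameter family can be essentially as hard as the whole class in (1) for $p$ rounds. Without tameness, a single parameter can force $\Omega(\log\log n)$ rounds.

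The closest earlier results that bound the number of stages rely on regularity. Chaudhuri et al. (2015) show that two rounds suffice for active maximum likelihood estimation, assuming three derivatives and nondegenerate Fisher information. Belitser et al. (2012) attain the sequential rate for locating an optimum in finitely many stages, assuming Hölder smoothness above two and a nondegenerate Hessian. Our result for function values assumes no differentiability, curvature or identifiability, and it is uniform over the parameter. Outside the convex setting, even simple irregular models behave differently: in change-point estimation, each additional stage improves the rate (Lan et al., 2009). Regret also differs, since Perchet et al. (2016) find a $\log\log$ number of batches already for two arms.

Our lower bounds adapt the nested-ball constructions of Smith et al. (2017) and Duchi et al. (2018). Our upper bound uses a device from tame geometry, in which a length is bounded by following one definable curve of worst-case points (Kurdyka, 1998; Daniilidis and Drusvyatskiy, 2017).

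**Notation** The domain is $\mathbf D=[0,1]^d$, and $f^\star=\min_{\mathbf D}f$. We write $[m]=\{1,\dots,m\}$ and $\mathbf e_1$ for the first basis vector. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Problem Formulation

We use the model of Duchi et al. (2018). In each of $M$ rounds, a possibly randomized algorithm chooses $n$ points of $\mathbf D$ based on the earlier rounds. An oracle in $\mathcal O_0$ returns the function value at each point plus noise. An oracle in $\mathcal O_1$ also returns a subgradient plus noise. Given the queries, the noises are independent, centered and $\sigma^2$-subgaussian, where $\sigma>0$. The algorithm then outputs $\widehat X\in\mathbf D$. The minimax risk over a class $\mathcal F$ is

$$
\mathfrak M_M(\mathcal F,\mathcal O)=\sup_{\text{oracle}\,\in\,\mathcal O}\ \inf_{M\text{-round algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E\big[f(\widehat X)-f^\star\big].
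$$

The class $\mathcal F_{H,\lambda}$ consists of the $\lambda$-strongly convex functions with $H$-Lipschitz gradient.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$ that contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections. Its subsets of $\mathbb R$ are required to be finite unions of points and intervals. Its members, and the maps whose graphs are members, are called *definable*. The semialgebraic sets form one such structure, and the exponential function may be added to it (Wilkie, 1996).

**Definition 1** *A family $\{f_\theta:\theta\in\Theta\}$ of convex functions on $\mathbf D$ is* tame with $p$ parameters *if the map $(\theta,x)\mapsto f_\theta(x)$ is bounded, continuous and definable in some o-minimal structure, and $\dim\Theta\le p$.*

This covers every bounded continuous family built by a finite formula from arithmetic, roots, maxima, $\exp$, $\log$ and partial minimization. The set $\Theta$ need not be compact. For example, it may include a log-sum-exp temperature ranging over $(0,1]$.

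## 3. The main ideas

This section is informal. The appendices contain the proofs.

### 3.1. Removing one parameter per round

By repeating queries, an algorithm can learn polylogarithmically many values per round to accuracy $h\approx n^{-1/2}$. An exact answer $f_\theta(x)=y$ would confine $\theta$ to a hypersurface. An approximate answer only confines it to a slab of full dimension.

Our algorithm nevertheless treats the answer as exact, and so usually discards the true parameter. This is harmless if the hypersurface contains a substitute whose function is within $\tilde O(h)$ of the truth near the minimizer. We call $x$ *regular* when this is guaranteed. A regular point acts like a good pivot in Gaussian elimination.

The difficulty is to find one. Call $\theta$ *good at scale $\epsilon$* if a sizeable ball of regular points lies next to its $\epsilon$-sublevel set, and *bad* otherwise. Our key lemma says that the bad parameters have only $O(1)$ essentially different sublevel sets.

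To see why, suppose the sublevel set moved substantially along a path of bad parameters. By convexity, function values would change on a sizeable region. By tameness, the total motion of the graph along the path is not much larger than this change. At some point of the path, a sizeable region would therefore be regular, a contradiction. Finally, tameness splits the bad set into $O(1)$ connected pieces.

The algorithm queries a net around each of these few sublevel sets, at every dyadic scale. If some scale is good, the largest good scale is covered by a net from the scale above it or from the previous round. The algorithm then hits a regular point and removes a dimension. If no scale is good, the finest net contains a near-minimizer. A dimension can be removed only $p$ times.

### 3.2. Hiding one parameter per round

For the lower bounds, we shift the minimizer of a quadratic inside a sequence of nested balls. If the $t$th ball has radius $\delta_t$ and its position has $k_t$ free coordinates, then round $t$ places about $n(\delta_t/\delta_{t-1})^{k_t}$ queries in it. We choose the radii so that these queries reveal almost nothing about the later shifts. One free coordinate per ball is enough, and a final sign costs one more round.

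## 4. Lower Bounds

Set $\nu=4$ for $\mathcal O=\mathcal O_0$ and $\nu=2$ for $\mathcal O=\mathcal O_1$, so that the sequential rate on $\mathcal F_{H,\lambda}$ is $n^{-2/\nu}$. We prove the following in Appendix A.

**Theorem 2** *Let $d\ge1$, $H>\lambda>0$ and $\mathcal O\in\{\mathcal O_0,\mathcal O_1\}$.*

1. *Let $k_1,\dots,k_M\in[d]$, $p=\sum_t k_t$ and $\eta>0$. There are a semialgebraic tame family $\mathcal F\subset\mathcal F_{H,\lambda}$ with $p$ parameters and a constant $c>0$ such that, for all $n$,*
$$
\mathfrak M_M(\mathcal F,\mathcal O)\ge c\,n^{-\frac2\nu\left(1-\prod_{t=1}^M\frac{k_t}{k_t+\nu}\right)-\eta}.
$$

2. *There are a family $\mathcal F=\{f_\theta:\theta\in[0,1]\}\subset\mathcal F_{H,\lambda}$, with $\theta\mapsto f_\theta$ Lipschitz in the $C^1$ norm, and a constant $c>0$ such that, for all $n$ and $M$,*
$$
\mathfrak M_M(\mathcal F,\mathcal O)\ge c\,(nM)^{-\frac2\nu\left(1-(1+2\nu)^{-M}\right)}.
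$$

Three consequences are worth noting.

1. Take $M=p$ and all $k_t=1$. Up to $\eta$, the exponents are $\frac12(1-5^{-p})$ and $1-3^{-p}$. Thus $p$ rounds can lose a power of $n$ in every dimension.
2. Taking all $k_t=d$ recovers the exponents in (1). For $M$ rounds, $Md$ parameters can be essentially as hard as the whole class.
3. The family in part 2 has metric entropy $O(\log(1/\epsilon))$, yet it needs $\Omega(\log\log n)$ rounds to come within logarithmic factors of $n^{-2/\nu}$. Entropy alone cannot bound the number of rounds by a constant.

## 5. Upper Bounds

Our main result is proved in Appendices B through E.

**Theorem 3** *Let $\mathcal F$ be a tame family with $p$ parameters, and put $A=3(d+2)(p+1)$. The following hold for all $n\ge2$, with $C$ depending only on the family and $\sigma$.*

1. *With function values,*
$$
\mathfrak M_{p+1}(\mathcal F,\mathcal O_0)\le C\sqrt{\frac{\log^A n}{n}}.
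$$

2. *If also $\mathcal F\subset\mathcal F_{H,\lambda}$ for some $H\ge\lambda>0$, then with gradients,*
$$
\mathfrak M_{p+1}(\mathcal F,\mathcal O_1)\le C\,\frac{\log^A n}{n}.
$$

Together, Theorems 2 and 3 show that $p+1$ is exactly the number of rounds needed to guarantee these rates for tame $p$-parameter families. For $d=1$, combined with (1), they determine the worst-case exponent over tame subfamilies of $\mathcal F_{H,\lambda}$ for all $M$ and $p$. It equals the nonparametric exponent while $M\le p$ and jumps to the sequential exponent at $M=p+1$.

The core of the proof is deterministic (Proposition 13). Polylogarithmically many evaluations with arbitrary errors of size $h$, made in $p+1$ rounds, yield a point with gap $O(h\log^{2p+2}(e/h))$. The method therefore tolerates objectives that are only uniformly close to the family.

Several questions remain. Our algorithm is not claimed to be computationally efficient, and we have not made $C$ explicit or optimized $A$. For $d\ge2$, we do not determine the worst-case exponent when $M\le p<Md$. Finally, our benchmarks are the worst-case sequential rates, and particular families admit faster ones.

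## Appendix A. Proof of Theorem 2

We use oracles with independent $\mathsf N(0,\sigma^2)$ noise in every coordinate. Norms in this appendix are Euclidean.

### A.1. Function construction

Fix a semialgebraic $C^2$ function $\psi$ that equals $1$ on $\{\|x\|\le\frac12\}$ and $0$ on $\{\|x\|\ge1\}$. Let $\mu=(H+\lambda)/2$, and let $0<\kappa\le1/(8\sqrt d)$ be a small constant. Take radii with $\delta_0=\frac12$ and $0<\delta_{t+1}\le\delta_t/4$, and vectors $\xi_t\in[-1,1]^d$. Define

$$
u_0=(\tfrac12,\dots,\tfrac12),\qquad u_{t+1}=u_t+\kappa\delta_t\xi_{t+1},\qquad B_t=\{x:\|x-u_t\|\le\delta_t\},
$$

and, for $0\le T\le\infty$,

$$
g_T(x)=\frac\mu2\|x-u_0\|^2-\mu\sum_{0\le t<T}\langle u_{t+1}-u_t,\,x-u_t\rangle\,\psi\!\left(\frac{x-u_t}{\delta_t}\right).
$$

**Lemma 4** *If $\kappa$ is small enough in terms of $d,H,\lambda$, then $g_T\in\mathcal F_{H,\lambda}$ and its minimizer is $u_T$, where $u_\infty=\lim u_t$. For $t<T$, the difference $g_T-g_t$ vanishes outside $B_t$, is at most $C\delta_t^2$ in absolute value, and has gradient of norm at most $C\delta_t$.*

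**Proof** The $t$th summand is supported in $B_t$. Its value, gradient and Hessian are $O(\kappa\delta_t^2)$, $O(\kappa\delta_t)$ and $O(\kappa)$. Its Hessian is supported in the annulus $\delta_t/2\le\|x-u_t\|\le\delta_t$. These annuli are disjoint, because $B_{t+1}$ lies within $3\delta_t/8$ of $u_t$. Hence $\lambda I\preceq\nabla^2g_T\preceq HI$ for finite $T$ and small $\kappa$.

All cutoffs equal $1$ near $u_T$, so $\nabla g_T(u_T)=0$. The bounds on $g_T-g_t$ follow by summing geometric series, and the case $T=\infty$ follows by convergence in $C^1$. ∎

### A.2. The information bound

**Lemma 5** *There are $c_1,c_2>0$, depending only on $d,\sigma,H,\lambda$, with the following property. Let $0=j_0\le\dots\le j_M<T$. Let the $\xi_j$ be independent, with $\xi_{j_M+1}$ uniform on $\{\pm\mathbf e_1\}$. Let each $\delta_j$ be a function of $\xi_1,\dots,\xi_j$, with $\delta_{j_M}\ge\underline\delta$ for a constant $\underline\delta$. Suppose that for all $x\in\mathbf D$ and $t\in[M]$,*

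$$
\mathbb E\left[\delta_{j_t}^\nu\mathbf 1\{x\in B_{j_t}\}\mid\xi_1,\dots,\xi_{j_{t-1}}\right]\le\frac{c_1}{nM}. \tag{2}
$$

*Then every $M$-round algorithm has expected gap at least $c_2\underline\delta^2$ on the random objective $g_T$.*

**Proof** Let $P$ be the joint law of the $\xi_j$, the transcript and the output. Let $\tilde P$ be their law when round $t$ is answered using $g_{j_t}$ in place of $g_T$.

By Lemma 4, the KL divergence between the two answers to a query $x$ in round $t$ is at most $C\delta_{j_t}^\nu\mathbf 1\{x\in B_{j_t}\}$. Under $\tilde P$, the queries of round $t$ depend only on $\xi_1,\dots,\xi_{j_{t-1}}$ and independent randomness. The chain rule and (2) give $D_{\rm kl}(\tilde P\|P)\le Cc_1\le\frac18$ for small $c_1$. By Pinsker's inequality, $\|P-\tilde P\|_{\rm TV}\le\frac14$.

Under $\tilde P$, the sign of $\xi_{j_M+1}$ is independent of $(\widehat X,u_{j_M})$. The first coordinate of $u_T-u_{j_M}$ has this sign and has magnitude at least $\frac23\kappa\underline\delta$. So $\|\widehat X-u_T\|\ge\frac23\kappa\underline\delta$ with probability at least $\frac12$ under $\tilde P$, and at least $\frac14$ under $P$. Strong convexity finishes the proof. ∎

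### A.3. Finishing the proof

**Part 1.** Let $\alpha_t=\nu^{-1}\big(1-\prod_{s\le t}\frac{k_s}{k_s+\nu}\big)$. Choose an integer $N\ge2$ for which all $a_t=N\alpha_t$ are integers. Then $0=a_0<a_1<\dots<a_M$ and

$$
(k_t+\nu)a_t-k_ta_{t-1}=N.
$$

Take $T=M+1$ and $\Theta=[-\frac18,\frac18]\times[0,1]^{p-1}$, and call the first parameter $r$. For $t\in[M]$, the vector $\xi_t$ is supported on its first $k_t$ coordinates. The first coordinate of $\xi_1$ is $|r|$, and the other $p-1$ free coordinates are the remaining parameters. Set $\xi_{M+1}=\operatorname{sign}(r)\mathbf e_1$ and $\delta_t=|r|^{a_t}$ for $t\in[M]$.

The summands with $t\ge1$ are $O(r^2)$, and we set them to zero at $r=0$. The resulting family is bounded, continuous and semialgebraic.

Draw the parameters independently, with $r$ uniform on $[-2r_0,-r_0]\cup[r_0,2r_0]$ and the others uniform on $[0,1]$. Take $j_t=t$. For $t\ge2$, the left side of (2) is at most $C\delta_t^\nu(\delta_t/\delta_{t-1})^{k_t}=C|r|^N$. For $t=1$, the free coordinates of $\xi_1$ have joint density at most $1/r_0$, which gives the bound $Cr_0^{N-1}$.

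Thus (2) holds with $r_0=cn^{-1/(N-1)}$, and Lemma 5 gives risk at least $c\,n^{-2\alpha_MN/(N-1)}$. Take $N$ large in terms of $\eta$.

**Part 2.** Take $T=\infty$, $\delta_t=\frac12 4^{-t}$ and $\xi_t=\omega_t\mathbf e_1$ with $\omega_t\in\{\pm1\}$. Index $g_\infty$ by the point $\theta=\sum_{t\ge1}(1+\omega_t)3^{-t}$ of the Cantor set.

If two sign sequences first differ at index $t+1$, their parameters are at least $3^{-t-1}$ apart, and their functions are within $C4^{-t}$ in $C^1$. So the parametrization is Lipschitz. Extend it affinely across the gaps of the Cantor set. The extension is Lipschitz and stays in the convex set $\mathcal F_{H,\lambda}$.

Draw the signs independently and uniformly. Given the first $i$ signs, $u_j$ takes $2^{j-i}$ equally likely values on a line, at mutual distances at least $\kappa\delta_j$. The left side of (2) is therefore at most $C2^{j_{t-1}-(1+2\nu)j_t}$.

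Put $L=\log_2(C'nM)$ with $C'$ large, and $j_t=\lceil(j_{t-1}+L)/(1+2\nu)\rceil$. Then (2) holds. By induction, the $j_t$ are nondecreasing and

$$
j_M\le\frac L{2\nu}\left(1-(1+2\nu)^{-M}\right)+2.
$$

Lemma 5 gives risk at least $c\,16^{-j_M}$, which is the claimed bound. ∎

## Appendix B. Proof of Theorem 3: roadmap

We prove both parts through one deterministic problem. There are two continuous definable families $f_\theta,\varphi_\theta:\mathbf D\to[0,1]$, with $f_\theta$ convex. We observe approximate values of $\varphi_\theta$ and seek a short list of points containing a near-minimizer of $f_\theta$. Appendix C states a condition on this pair and verifies it for both oracles. Appendix D proves the key lemma on bad parameters. Appendix E gives the algorithm.

Every o-minimal structure is contained in one in which $\exp$ is definable (Speissegger, 1999), so we assume that it is. A *definable family* is the collection of fibers of one definable set or map. We use the following facts (van den Dries, 1998, Chapters 1, 3, 4 and 6).

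**(T1)** First-order formulas built from definable sets define definable sets. A point can be chosen definably from each nonempty member of a definable family.

**(T2)** For a definable family of sets, there is $N$ such that each member is a union of at most $N$ cells. Cells in $\mathbb R$ are points and open intervals. In general, cells are points or are homeomorphic to open boxes, through maps from one definable family. Taking images of segments, any two points of a cell are joined inside it by a continuous path, and these paths form a definable family.

**(T3)** For a definable family of functions $[0,1]\to\mathbb R$, there is $N$ such that each member is continuous and monotone on every interval left after deleting at most $N$ points.

**(T4)** If $S\neq\emptyset$ and $g:S\to\mathbb R$ are definable, then $\dim g^{-1}(y)<\dim S$ for all but finitely many $y$. Here $\dim\emptyset=-\infty$.

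From now on, constants may depend on the families. They do not depend on $\theta$, on scales or on tolerances.

## Appendix C. Geometry at a given scale

### C.1. Two distances

For $\epsilon\in(0,1]$, let

$$
K_{\theta,\epsilon}=\{x\in\mathbf D:f_\theta(x)\le f_\theta^\star+\epsilon\},
$$

and let $\|\cdot\|_{\theta,\epsilon}$ be the norm with unit ball $K_{\theta,\epsilon}-K_{\theta,\epsilon}$. In this norm, $K_{\theta,\epsilon}$ has diameter $1$. It contains a ball of radius $1/(d+1)$, because a convex body $K$ with centroid $0$ satisfies $-K\subset dK$. Also $K_{\theta,1}=\mathbf D$ and $\|\cdot\|_{\theta,1}=\|\cdot\|_\infty$.

Contracting towards a minimizer shows that, for $s\le\epsilon$ and $u\ge0$,

$$
\|v\|_{\theta,\epsilon}\le\|v\|_{\theta,s}\le\frac\epsilon s\|v\|_{\theta,\epsilon}, \tag{3}
$$

$$
f_\theta(x)\le f_\theta^\star+(1+u)\epsilon\ \Longrightarrow\ \operatorname{dist}_{\theta,\epsilon}(x,K_{\theta,\epsilon})\le u. \tag{4}
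$$

The first distance compares sublevel sets. Let $\Delta_{\theta,\epsilon}(\vartheta)$ be the larger of $|f_\theta^\star-f_\vartheta^\star|/\epsilon$ and the Hausdorff distance between $K_{\theta,\epsilon}$ and $K_{\vartheta,\epsilon}$ in $\|\cdot\|_{\theta,\epsilon}$. By (3) and (4), it is continuous in $\vartheta$. We say that $\vartheta$ *resembles* $\theta$ at scale $\epsilon$ if $\Delta_{\theta,\epsilon}(\vartheta)\le\frac14$.

The second distance compares graphs. A convex function can be very steep at the edge of a sublevel set, so we allow horizontal as well as vertical errors, and we measure both in relative terms. Put

$$
a(x)=1+\operatorname{dist}_{\theta,\epsilon}(x,K_{\theta,\epsilon}),\qquad b(z)=\epsilon+|z-f_\theta^\star|,
$$

and define on $\mathbf D\times[0,1]$

$$
\mathsf d_{\theta,\epsilon}\big((x,z),(x',z')\big)=\log\left(1+\max\left\{\frac{\|x-x'\|_{\theta,\epsilon}}{\min\{a(x),a(x')\}},\ \frac{|z-z'|}{\min\{b(z),b(z')\}}\right\}\right).
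$$

This is a version of the distance-ratio metric (Vuorinen, 1988). The triangle inequality follows from

$$
1+\frac{\|x-x''\|}{a(x)}\le\left(1+\frac{\|x-x'\|}{a(x)}\right)\left(1+\frac{\|x'-x''\|}{a(x')}\right),
$$

which holds because $a$ is $1$-Lipschitz, and from the same inequality for $b$. The diameter of the space is at most $\log(e/\epsilon)$.

Let $\rho_{\theta,\epsilon}(\vartheta,\vartheta')$ be $\epsilon$ times the Hausdorff distance, in $\mathsf d_{\theta,\epsilon}$, between the graphs of $\varphi_\vartheta$ and $\varphi_{\vartheta'}$. This is a pseudometric on $\Theta$. It is continuous, being at most $\|\varphi_\vartheta-\varphi_{\vartheta'}\|_\infty$.

**Lemma 6**

1. *If $s\le\epsilon$, then $\rho_{\theta,s}\le\rho_{\theta,\epsilon}$.*
2. *If $\vartheta$ resembles $\theta$ at scale $\epsilon$, then*
$$
\tfrac23\|\cdot\|_{\theta,\epsilon}\le\|\cdot\|_{\vartheta,\epsilon}\le2\|\cdot\|_{\theta,\epsilon}\qquad\text{and}\qquad\tfrac13\rho_{\theta,\epsilon}\le\rho_{\vartheta,\epsilon}\le3\rho_{\theta,\epsilon}.
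$$

**Proof** We use $\log(1+ku)\le k\log(1+u)$ for $k\ge1$. Passing from $\epsilon$ to $s$ increases $a$ and multiplies $b$ by at least $s/\epsilon$. With (3), both ratios in $\mathsf d$ grow by at most a factor $\epsilon/s$. This proves part 1.

For part 2, the unit balls satisfy $U_\vartheta\subset\frac32U_\theta$ and $U_\theta\subset U_\vartheta+\frac12U_\theta$. Comparing support functions, the second inclusion gives $\frac12U_\theta\subset U_\vartheta$. This proves the comparison of norms. It follows that $\frac23a_\theta\le a_\vartheta\le2a_\theta$. Also $\frac34b_\theta\le b_\vartheta\le\frac54b_\theta$. So both ratios change by at most a factor $3$. ∎

We need two properties of the pair $(f_\theta,\varphi_\theta)$. Close graphs must give similar sublevel sets, and a change of sublevel set must be visible on a ball.

**Condition 7** *There is $c_0\in(0,\frac12]$ such that the following hold for all $\theta\in\Theta$ and $\epsilon\in(0,1]$. Balls, distances and Lipschitz constants refer to $\|\cdot\|_{\theta,\epsilon}$, and $\tau=c_0/\log(e/\epsilon)$.*

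1. *If $\rho_{\theta,\epsilon}(\theta,\vartheta)\le c_0\epsilon$, then $\vartheta$ resembles $\theta$ at scale $\epsilon$.*
2. *Let $\theta(t)$, $t\in[0,1]$, be a continuous path starting at $\theta$, with $\Delta_{\theta,\epsilon}(\theta(t))\le\frac14$ for all $t$ and equality at $t=1$. Then there are $\beta\ge c_0\epsilon$, times $t',t''$, and a ball $B(x_1,2\tau)\subset\mathbf D$ whose points are all within $\frac14$ of $K_{\theta,\epsilon}$, with the following properties. On this ball, every $\varphi_{\theta(t)}$ is $(\beta/\tau)$-Lipschitz, and*
$$
|\varphi_{\theta(t)}-f_\theta^\star|\le\beta/c_0\ \text{ for all }t,\qquad|\varphi_{\theta(t')}-\varphi_{\theta(t'')}|\ge\beta/2 .
$$

### C.2. Function values

**Lemma 8** *Condition 7 holds when $\varphi_\theta=f_\theta$.*

**Proof** Write $f=f_\theta$, and write $K_f,K_g$ for $\epsilon$-sublevel sets.

*Part 1.* Let $g=f_\vartheta$ and $\eta=\frac1{24}$, and suppose $\rho_{\theta,\epsilon}(\theta,\vartheta)\le\epsilon\log(1+\eta)$. Every $x$ has a partner $x'$, and every $x'$ has a partner $x$, with

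$$
\|x-x'\|\le\eta\,a(x),\qquad|f(x)-g(x')|\le\eta\min\{b(f(x)),b(g(x'))\}.
$$

Taking $x$ to minimize $f$ gives $g^\star\le f^\star+\eta\epsilon$. Conversely, $g(x')\ge f(x)-\eta b(f(x))\ge f^\star-\eta\epsilon$ for all $x'$.

If $x'\in K_g$, then $b(g(x'))\le3\epsilon$, so its partner has $f(x)\le f^\star+(1+4\eta)\epsilon$. By (4), $x$ is within $4\eta$ of $K_f$. Then $a(x)\le2$, so $x'$ is within $6\eta=\frac14$ of $K_f$.

Given a point of $K_f$, move it a fraction $3\eta$ of the way to a minimizer of $f$, obtaining $x$. Its partner satisfies $g(x')\le f^\star+(1-\eta)\epsilon\le g^\star+\epsilon$. So the original point is within $4\eta$ of $K_g$.

*Part 2.* Let $g=f_{\theta(1)}$. By Lemma 6, both $K_f$ and $K_g$ have diameter at most $\frac32$ and contain a ball of radius $1/(2d+2)$. Now put $\eta=\frac1{40}$ and $r_0=\eta/(2d+2)$. We claim that for some $\bar f\in\{f,g\}$ and some $x_0$,

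$$
B(x_0,r_0)\subset K_{\bar f}\qquad\text{and}\qquad|f(x_0)-g(x_0)|\ge\eta\epsilon. \tag{5}
$$

Suppose not, and let $o$ be the center of the ball in $K_f$. For $x\in K_f$, the point $x^\circ=(1-\eta)x+\eta o$ is the center of an $r_0$-ball in $K_f$. Hence $g(x^\circ)\le f(x)+2\eta\epsilon$. This and the symmetric statement give $|f^\star-g^\star|\le2\eta\epsilon$.

Move any point of $K_f$ a fraction $4\eta$ of the way to a minimizer of $f$, and then apply $x\mapsto x^\circ$. The result lies in $K_g$, and the point has moved by at most $\frac32\cdot5\eta<\frac14$. The symmetric statement also holds, which contradicts $\Delta_{\theta,\epsilon}(\theta(1))=\frac14$. This proves (5).

The function $\beta(r)=\max_t\max_{B(x_0,r)}|f_{\theta(t)}-\bar f|$ is nondecreasing on $[0,r_0]$, with values in $[\eta\epsilon,1]$. Put $w=r_0/(2\lceil\log_2(1/(\eta\epsilon))\rceil)$. Some $r\in\{0,2w,\dots,r_0-2w\}$ then satisfies $\beta(r+2w)\le2\beta(r)$. Set $\beta=\beta(r)$.

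On $B(x_0,r+2w)$ we have $|f_{\theta(t)}-f^\star|\le2\beta+\frac54\epsilon\le52\beta$. By convexity, each $f_{\theta(t)}$ is $(104\beta/w)$-Lipschitz on $B(x_0,r+w)$.

Let $t'$ and $x_1$ attain $\beta(r)$, and let $t''\in\{0,1\}$ be the time corresponding to $\bar f$. For small $c_0$ we have $\tau\le w/1000$. Then $B(x_1,2\tau)\subset B(x_0,r+w)\subset K_{\bar f}$, and on this ball $|f_{\theta(t')}-\bar f|\ge\beta-416\beta\tau/w\ge\beta/2$. All the requirements follow. ∎

### C.3. Gradients

Let $\{F_\theta\}\subset\mathcal F_{H,\lambda}$ be tame, with minimizers $x_\theta$. Let $\Pi$ be the Euclidean projection onto $\mathbf D$ and $\alpha=\lambda/H^2$. Define

$$
f_\theta(x)=\|x-x_\theta\|_\infty,\qquad\varphi_\theta(x)=\|x-\Pi(x-\alpha\nabla F_\theta(x))\|_\infty. \tag{6}
$$

Both families are definable. They are continuous because, within $\mathcal F_{H,\lambda}$, uniform convergence implies convergence of minimizers and uniform convergence of gradients.

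The map $x\mapsto\Pi(x-\alpha\nabla F_\theta(x))$ fixes $x_\theta$ and is a Euclidean contraction with factor $\sqrt{1-\lambda^2/H^2}$. Hence there is $R=R(d,H,\lambda)\ge1$ such that

$$
f_\theta/R\le\varphi_\theta\le Rf_\theta,\qquad\text{and }\varphi_\theta\text{ is }R\text{-Lipschitz in }\ell_\infty. \tag{7}
$$

**Lemma 9** *Condition 7 holds for the pair (6).*

**Proof** Here $f_\theta^\star=0$, and $K_{\theta,\epsilon}$ is a box with side lengths in $[\epsilon,2\epsilon]$. Therefore

$$
\frac{\|v\|_\infty}{2\epsilon}\le\|v\|_{\theta,\epsilon}\le\frac{\|v\|_\infty}\epsilon,\qquad\Delta_{\theta,\epsilon}(\vartheta)\le\frac{\|x_\theta-x_\vartheta\|_\infty}\epsilon .
$$

Suppose $\rho_{\theta,\epsilon}(\theta,\vartheta)\le\epsilon\log(1+\eta)$. Matching the graph point $(x_\theta,0)$ gives $x'$ with $\|x'-x_\theta\|_\infty\le2\eta\epsilon$ and $\varphi_\vartheta(x')\le\eta\epsilon$. So $\Delta_{\theta,\epsilon}(\vartheta)\le(2+R)\eta$, which proves part 1.

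In part 2 we have $\|x_\theta-x_{\theta(1)}\|_\infty\ge\epsilon/4$. Thus $\varphi_{\theta(1)}-\varphi_\theta\ge\beta:=\epsilon/(4R)$ at $x_\theta$. By (7), this difference is at least $\beta/2$ on $K_{\theta,\beta/(4R)}$, a subset of $K_{\theta,\epsilon}$ that contains a $\|\cdot\|_{\theta,\epsilon}$-ball of radius $1/(64R^2)$.

Each $\varphi_{\theta(t)}$ is $2R\epsilon$-Lipschitz in this norm and vanishes at a point within $\frac14$ of $K_{\theta,\epsilon}$. It is therefore at most $3R\epsilon$ on $K_{\theta,\epsilon}$. Take $c_0$ small in terms of $R$. ∎

## Appendix D. Bad parameters have few sublevel sets

We first bound the total motion of the graph along a definable path.

**Lemma 10** *For a definable family of continuous paths $\pi:[0,1]\to\Theta$, there is $C$ with the following property. For every such path, every $\theta\in\Theta$ and all $0<h\le\epsilon\le1$, there are times $0=t_0<\dots<t_k=1$ with*

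$$
k\le C\,\frac\epsilon h\log\frac e\epsilon,\qquad\rho_{\theta,\epsilon}(\pi(t_i),\pi(t))\le h\ \text{ for }t\in[t_i,t_{i+1}].
$$

**Proof** Write $\mathsf d=\mathsf d_{\theta,\epsilon}$ and $L=\log(e/\epsilon)$. Let $G_t(w)$ be the $\mathsf d$-distance from $w\in\mathbf D\times[0,1]$ to the graph of $\varphi_{\pi(t)}$. Each $G_t$ is $1$-Lipschitz with values in $[0,L]$, and $\rho_{\theta,\epsilon}(\pi(s),\pi(t))=\epsilon\max_w|G_s(w)-G_t(w)|$.

Let $s(t)$ be the first time after $t$ at which this quantity reaches $h$, and let $w(t)$ attain the corresponding maximum. If there is no such time, put $w(t)=0$. By (T1), $w$ can be chosen definably in $t$ and all the other data. Starting from $t_0=0$, set $t_{i+1}=s(t_i)$ for as long as this is defined. With $\Gamma(t)=G_t(w(t))$, each step satisfies

$$
\frac h\epsilon=|G_{t_{i+1}}(w(t_i))-G_{t_i}(w(t_i))|\le\mathsf d(w(t_i),w(t_{i+1}))+|\Gamma(t_{i+1})-\Gamma(t_i)|.
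$$

It suffices to show that $w$ and $\Gamma$ have total variation at most $CL$, and then to append the time $1$ if necessary. For $\Gamma$, this follows from (T3).

For $w=(x,z)$, choose linear coordinates in which $\|\cdot\|_{\theta,\epsilon}$ is within a factor $d$ of the maximum norm. By (T3), after deleting boundedly many times, $w$ is continuous on each remaining interval, and its coordinates, $a(x(t))$ and $b(z(t))$ are monotone there. The bound is uniform because the coordinate change can be included among the parameters. Each deleted time contributes at most $2L$ to the variation.

Split each interval into $O(L)$ subintervals on which $a$ and $b$ vary by at most a factor $2$. For fixed $o\in K_{\theta,\epsilon}$, we have $\|x-o\|_{\theta,\epsilon}\le a(x)$ and $|z-f_\theta^\star|\le b(z)$. By monotonicity, on each subinterval $x$ has variation at most $C\min a$ and $z$ has variation at most $C\min b$. So each subinterval contributes $O(1)$ to the variation in $\mathsf d$. ∎

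A *slice* is a set $S=\{\theta\in\Theta:\varphi_\theta(x_i)=y_i\text{ for }i\in[t]\}$ with $0\le t\le p$.

**Definition 11** *Fix a slice $S$, a scale $\epsilon$ and positive numbers $h,\Lambda,\gamma$. A point $x\in\mathbf D$ is* regular *for $\theta\in S$ if, whenever $\vartheta\in\Theta$ and $y\in\mathbb R$ satisfy*

$$
\rho_{\theta,\epsilon}(\theta,\vartheta)\le3h\qquad\text{and}\qquad|y-\varphi_\vartheta(x)|\le h,
$$

*there is $\theta'\in S$ with $\varphi_{\theta'}(x)=y$ and $\rho_{\theta,\epsilon}(\theta,\theta')\le\Lambda h$.*

*The parameter $\theta\in S$ is* good *if its regular points include a ball of radius $\gamma$ centered within distance $1$ of $K_{\theta,\epsilon}$, in the norm $\|\cdot\|_{\theta,\epsilon}$. Otherwise it is* bad.

As $S,\epsilon,h,\Lambda,\gamma$ vary, the sets of bad parameters form one definable family. Fix the cells and paths given by (T2), and include all affinely reparametrized subpaths. The number of cells and the constant in Lemma 10 then do not depend on $\Lambda$ or $\gamma$, so we are free to choose these two numbers afterwards.

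**Lemma 12** *Assume Condition 7. Let $h_0\in(0,1]$ and $\ell=\log(e/h_0)$. Set $\Lambda=C_*\ell^2$ and $\gamma=c_*\ell^{-3}$, where $C_*$ is a sufficiently large constant and $c_*$ a sufficiently small one. Let $h\ge h_0$ and $\Lambda h\le\epsilon\le1$. Then, for every slice, any two parameters in the same cell of the bad set resemble each other at scale $\epsilon$.*

**Proof** Suppose that some member of a cell does not resemble another member $\theta$. Follow a path in the cell from $\theta$ until $\Delta_{\theta,\epsilon}$ first reaches $\frac14$. We show that this path $\theta(t)$ contains a good parameter, which is a contradiction.

Take $\beta,\tau,t',t'',x_1$ from Condition 7, and note that $c_0/\ell\le\tau\le c_0$. Write $\varphi_t=\varphi_{\theta(t)}$. Unless stated otherwise, norms, balls and $\rho$ refer to $(\theta,\epsilon)$.

*Step 1: close graphs give close values.* Put $\delta=73\,\ell\beta h/(c_0\epsilon)$. We claim that for $x\in B(x_1,\tau)$ and $\vartheta\in\Theta$,

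$$
\rho(\theta(t),\vartheta)\le9h\ \Longrightarrow\ |\varphi_\vartheta(x)-\varphi_t(x)|+h\le\delta. \tag{8}
$$

The point $(x,\varphi_\vartheta(x))$ is within $\mathsf d$-distance $9h/\epsilon\le1$ of some $(x',\varphi_t(x'))$. Since $a(x)\le2$ and $e^u-1\le2u$ on $[0,1]$, we get $\|x-x'\|\le36h/\epsilon\le\tau$ for large $C_*$. Thus $x'\in B(x_1,2\tau)$, and

$$
|\varphi_t(x')-\varphi_t(x)|\le\frac{36h\beta}{\epsilon\tau},\qquad|\varphi_\vartheta(x)-\varphi_t(x')|\le\frac{18h}\epsilon\,b(\varphi_t(x'))\le\frac{36h\beta}{c_0\epsilon}.
$$

Adding these to $h\le h\beta/(c_0\epsilon)$ proves (8).

*Step 2: each point is often regular.* Apply Lemma 10 to the subpath between $t'$ and $t''$, obtaining times $t_0,\dots,t_k$ with $k\le C\ell\epsilon/h$. Let $m=\lfloor\beta/(8\delta)\rfloor$. For large $C_*$ we have $m\ge1$, so $m\ge\beta/(16\delta)$. Hence $k/m\le C_1\ell^2$, with $C_1$ independent of $C_*$.

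Fix $x\in B(x_1,\tau)$ and put $v_i=\varphi_{t_i}(x)$. By (8), $|v_{i+1}-v_i|\le\delta$, while $|v_k-v_0|\ge\beta/2\ge4m\delta$. Assume $v_k>v_0$, the other case being symmetric. For $0\le j\le4m$, let $i(j)$ be the first index with $v_i\ge v_0+j\delta$. Then

$$
v_0+j\delta\le v_{i(j)}<v_0+(j+1)\delta,
$$

so the indices $i(j)$ are strictly increasing.

The $m$ gaps $i(4j+4)-i(4j)$ sum to at most $k$. At least $m/2$ of them are therefore at most $2k/m$. For such a $j$, let $i=i(4j+2)$. Then

$$
[v_i-\delta,\,v_i+\delta]\subset[v_{i(4j)},\,v_{i(4j+4)}].
$$

By the intermediate value theorem, each $y$ with $|y-v_i|\le\delta$ equals $\varphi_t(x)$ for some $t$ between $t_{i(4j)}$ and $t_{i(4j+4)}$. This $t$ satisfies $\rho(\theta(t_i),\theta(t))\le(2k/m+1)h$.

We check that $x$ is regular for $\theta(t_i)$. Let $\vartheta$ and $y$ be as in Definition 11. Lemma 6 gives $\rho(\theta(t_i),\vartheta)\le9h$, so (8) gives $|y-v_i|\le\delta$. The parameter $\theta'=\theta(t)$ just found lies in $S$, and by Lemma 6,

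$$
\rho_{\theta(t_i),\epsilon}(\theta(t_i),\theta')\le3(2C_1\ell^2+1)h\le\Lambda h
$$

for large $C_*$. Thus every $x\in B(x_1,\tau)$ is regular for at least $m/2$ of the indices $i\in[k]$.

*Step 3: some parameter has a ball of regular points.* Choose a parallelotope $P$ with $B(x_1,\tau/d)\subset P\subset B(x_1,\tau)$. By averaging, for some $i$ the regular points of $\theta(t_i)$ fill a fraction at least $1/(2C_1\ell^2)$ of $P$.

Identify $P$ affinely with $[0,1]^d$, and let $X_0$ be its set of regular points. For $s>0$ and $j\in[d]$, put $X_j=\{x:x+[0,s]\mathbf e_j\subset X_{j-1}\}$. These sets range over a definable family. By (T2), every axis-parallel line meets each of them in at most a constant number $N$ of points and intervals. Hence $\operatorname{vol}X_j\ge\operatorname{vol}X_{j-1}-Ns$.

For $s=c\ell^{-2}$, the set $X_d$ is therefore nonempty, so $X_0$ contains a cube of side $s$. In the original coordinates this gives a ball of regular points of radius $c\ell^{-3}$, centered within $\frac12$ of $K_{\theta(t_i),\epsilon}$. Passing to $\|\cdot\|_{\theta(t_i),\epsilon}$ by Lemma 6 shows that $\theta(t_i)$ is good if $c_*$ is small. ∎

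## Appendix E. The algorithm

### E.1. Description

Fix $h_0\in(0,1]$, and take $\ell,\Lambda,\gamma$ from Lemma 12, with $\Lambda\ge1/c_0$ and $\gamma\le1/(d+1)$. Put $h_t=(4\Lambda)^th_0$. A scale is *dyadic* if it is one of $1,\frac12,\frac14,\dots$.

The algorithm does not know which queries are regular, so it follows all of them in a tree. A node is a pair $(S,Q)$ of a slice and a finite subset of $\mathbf D$. The root is $(\Theta,Q_0)$, where $Q_0$ is a $\gamma/2$-net of $\mathbf D$ in $\ell_\infty$.

**Algorithm 1** For $t=0,\dots,p$, process all nodes $(S,Q)$ of depth $t$ together in one round.

1. For each dyadic $\epsilon\ge\Lambda h_t$, form the bad set of $(S,\epsilon,h_t)$ and choose one parameter $\theta_0$ from each of its cells.
2. For each such $(\theta_0,\epsilon)$, add to $Q$ a $\gamma/12$-net of $\{x\in\mathbf D:\operatorname{dist}_{\theta_0,\epsilon}(x,K_{\theta_0,\epsilon})\le7\}$ in the norm $\|\cdot\|_{\theta_0,\epsilon}$. Call the result $Q^+$.
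3. Query every $x\in Q^+$. Change its answer by at most $h_0/2$ to a number $y$ for which $S'=\{\theta\in S:\varphi_\theta(x)=y\}$ has smaller dimension than $S$. If $S'\ne\emptyset$, create the child $(S',Q^+)$.

Step 3 is possible by (T4). By (T1), all choices can be made definably, and hence measurably.

### E.2. Analysis

**Proposition 13** *Assume Condition 7 and $\dim\Theta\le p$. Algorithm 1 makes at most $C\ell^{(3d+1)(p+1)}$ queries per round. If there is $\theta^*\in\Theta$ such that every answer is within $h_0/2$ of the corresponding value of $\varphi_{\theta^*}$, then some queried point satisfies*

$$
f_{\theta^*}(x)-f_{\theta^*}^\star\le\Lambda h_p\le C\ell^{2(p+1)}h_0 .
$$

**Proof** Each net can be taken to have $O(\gamma^{-d})$ points, and each node adds $O(\ell)$ nets. So $|Q^+|\le C\ell^{3d+1}$, and there are at most $(C\ell^{3d+1})^t$ nodes of depth $t$. This gives the query bound.

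Write $*$ for $\theta^*$ in subscripts. Say that $Q$ *covers* the scale $\epsilon$ if every point of $\mathbf D$ within distance $2$ of $K_{*,\epsilon}$ is within $\gamma/2$ of $Q$, in the norm $\|\cdot\|_{*,\epsilon}$. Such a set meets $K_{*,\epsilon}$, which contains a ball of radius $1/(d+1)$.

Suppose, for a contradiction, that no queried set covers a scale $\epsilon\le\Lambda h_p$. We show by induction that for every $t\le p+1$ there are a node $(S,Q)$ of depth $t$, a parameter $\theta\in S$ and a dyadic scale $\bar\epsilon$ such that

$$
Q\text{ covers }\bar\epsilon\qquad\text{and}\qquad\rho_{*,\bar\epsilon}(\theta^*,\theta)\le h_t. \tag{9}
$$

This is impossible at $t=p+1$, because each generation lowers the dimension.

At the root, (9) holds with $\theta=\theta^*$ and $\bar\epsilon=1$. Suppose it holds at depth $t\le p$. By our assumption, $\bar\epsilon>\Lambda h_t$. Consider the dyadic scales $\epsilon\in[\Lambda h_t,\bar\epsilon]$. At each of them, Lemma 6 gives $\rho_{*,\epsilon}(\theta^*,\theta)\le h_t\le c_0\epsilon$, so $\theta$ resembles $\theta^*$.

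*If $\theta$ is bad at such a scale $\epsilon$, then $Q^+$ covers $\epsilon/2$.* Indeed, by Lemma 12, $\theta$ also resembles the representative $\theta_0$ of its cell. The norms $\|\cdot\|_{*,\epsilon}$ and $\|\cdot\|_{\theta_0,\epsilon}$ are then within a factor $3$ of each other.

Let $x\in\mathbf D$ be within $2$ of $K_{*,\epsilon/2}$ in $\|\cdot\|_{*,\epsilon/2}$. By (3), it is within $2$ of $K_{*,\epsilon}$ in $\|\cdot\|_{*,\epsilon}$. Therefore

$$
\operatorname{dist}_{\theta_0,\epsilon}(x,K_{\theta_0,\epsilon})\le3\left(2+\tfrac14\right)+\tfrac14=7 .
$$

The net for $(\theta_0,\epsilon)$ has a point within $\gamma/12$ of $x$ in its own norm. That point is within $\gamma/4$ in $\|\cdot\|_{*,\epsilon}$, and within $\gamma/2$ in $\|\cdot\|_{*,\epsilon/2}$. This proves the claim.

It follows that $\theta$ is good at the smallest of these scales, since otherwise $Q^+$ would cover a scale below $\Lambda h_t$. Let $\epsilon$ be the largest of them at which $\theta$ is good. Either $\epsilon=\bar\epsilon$ or $\theta$ is bad at $2\epsilon$. In both cases, $Q^+$ covers $\epsilon$.

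The ball of regular points of $\theta$ has its center within $\frac32+\frac14<2$ of $K_{*,\epsilon}$ in $\|\cdot\|_{*,\epsilon}$. Some $x\in Q^+$ is within $\gamma/2$ of this center in $\|\cdot\|_{*,\epsilon}$, and hence within $\gamma$ in $\|\cdot\|_{\theta,\epsilon}$. So $x$ is regular.

We have $\rho_{\theta,\epsilon}(\theta,\theta^*)\le3h_t$, and the number $y$ from step 3 satisfies $|y-\varphi_{\theta^*}(x)|\le h_0\le h_t$. Regularity supplies $\theta'\in S'$ with

$$
\rho_{*,\epsilon}(\theta^*,\theta')\le h_t+3\Lambda h_t\le h_{t+1}.
$$

Thus (9) holds for the child $(S',Q^+)$, the parameter $\theta'$ and the scale $\epsilon$. ∎

### E.3. Finishing the proof of Theorem 3

Since the family is bounded, we may assume that $n$ is large. Let $q=C\log^{(3d+1)(p+1)}(en)$, which bounds the number of queries per round whenever $h_0\ge1/n$. Set $h_0=C'\sqrt{q\log n/n}$.

Run Algorithm 1, averaging $\lfloor n/q\rfloor$ oracle calls at each point. By the subgaussian tail bound, applied conditionally on the earlier rounds, and a union bound, all averages have error at most $C\sigma\sqrt{q\log n/n}$ with probability at least $1-1/n$. The complementary event contributes $O(1/n)$ to the risk. Also,

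$$
(\Lambda h_p)^2\le C\,\frac{\log^{(3d+5)(p+1)+1}n}{n}\le C\,\frac{\log^An}{n}. \tag{10}
$$

**Part 1.** Rescale the family to take values in $[0,1]$, and use Lemma 8. For large $C'$, all answers are accurate to $h_0/2$. Output the queried point with the smallest average. By Proposition 13, its gap is at most $\Lambda h_p+h_0$, and (10) gives the result.

**Part 2.** Let $F=F_{\theta^*}$ have minimizer $x^\star$. Use the pair (6) and Lemma 9, estimating $\varphi_{\theta^*}$ by substituting the averaged gradient. Since $\Pi$ is nonexpansive, these estimates are accurate to $h_0/2$ for large $C'$.

Let $\bar x$ be the queried point with the smallest estimate, and let $\hat g$ be its averaged gradient. Proposition 13 and (7) give $\|\bar x-x^\star\|_2\le C\Lambda h_p$. Output $\widehat X=\Pi(\bar x-\alpha\hat g)$, which requires no further query. By the contraction property, $\|\widehat X-x^\star\|_2\le C\Lambda h_p$ as well. Convexity, smoothness and the optimality condition for the projection give

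$$
\begin{aligned}
F(\widehat X)-F^\star&\le\langle\nabla F(\bar x),\widehat X-x^\star\rangle+\frac H2\|\widehat X-\bar x\|_2^2\\
&\le\Big\langle\nabla F(\bar x)-\hat g+\frac{\bar x-\widehat X}\alpha,\ \widehat X-x^\star\Big\rangle+\frac H2\|\widehat X-\bar x\|_2^2\ \le\ C(\Lambda h_p)^2 .
\end{aligned}
$$

Together with (10), this completes the proof. ∎
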